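# On the Staircase Complexity of Approximate Decision Making in Possibilistic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimizing a Choquet integral in a possibilistic decision tree is NP-hard, so one may ask what it costs to secure a fixed fraction $r$ of the optimum. This paper answers the question for nonnegative rational utilities. Let $\rho_1=1$ and $\rho_{h+1}=1-e^{-\rho_h}$. For the possibility-based integral on trees of horizon $h$, the ratio $\rho_h$ is achievable in polynomial time, and no larger constant is unless P = NP. On trees with $n$ edges and arbitrary horizon, the ratio $\rho_h$ is achievable in time $2^{O(n^{1/h}\log n)}$, up to a polynomial in the input length. If 3-SAT on $m$ clauses needs time $2^{m^{1-o(1)}}$, the exponent $1/h$ is optimal for every $r\in(\rho_{h+1},\rho_h]$. The optimal exponent is then a step function of $r$ with infinitely many jumps. Under the same assumption, it equals 1 at every constant ratio for the necessity-based integral. The lower bounds use utilities and possibility degrees of exponential range.

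## 1 Introduction

A decision tree describes a sequential decision problem explicitly, yet it can have exponentially many strategies. Whether a good one can be found quickly depends on the criterion. For possibilistic trees, Fargier, Ben Amor and Guezguez [7] show that the qualitative utilities can be optimized in polynomial time, whereas the Choquet integrals $Ch_\Pi$ and $Ch_N$ lead to NP-hard problems. The extended version [4] treats the hard cases by branch and bound, and evaluates dynamic programming experimentally as a heuristic.

NP-hardness leaves much room for improvement. It does not exclude a polynomial algorithm that guarantees 99% of the optimum, or an exact algorithm much faster than enumeration. We determine how much of this room can be used. For $Ch_\Pi$, the answer is governed by the sequence

$$\rho_1=1,\qquad \rho_{h+1}=1-e^{-\rho_h}, \tag{1}$$

whose next terms are approximately $0.6321,\ 0.4685,\ 0.3741,\ 0.3121$.

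When every path contains at most $h$ decisions, $\rho_h$ is the best ratio achievable in polynomial time, unless P = NP. The same numbers govern trees of arbitrary horizon. For a tree with $n$ edges, and under the Satisfiability Hypothesis (Section 2.2),

$$\text{a ratio } r\in(\rho_{h+1},\rho_h]\ \text{ costs time }\ 2^{\,n^{1/h\pm o(1)}},$$

up to a polynomial in the input length. Guaranteeing 64% of the optimum thus has the same exponent as exact optimization. The exponent drops to $1/2$ at 63%, is still $1/2$ at 47%, and drops to $1/3$ at 46%. On complete binary trees all the exponents are halved. For $Ch_N$ the exponent never drops. The algorithms are deterministic and unconditional. The lower bounds use numbers with polynomially many bits, and Section 4.4 explains why long numbers are needed.

To our knowledge, the published work on these criteria gives neither approximation guarantees nor inapproximability results. The closest work concerns covering problems.

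- The threshold $\rho_2=1-1/e$ for maximum coverage is due to Feige [8], and near-linear PCPs turn it into a near-exponential lower bound [2, 15]. This corresponds to the first step of our staircase.
- Barman, Fawzi and Fermé [3] obtain Poisson thresholds for concave coverage.
- Recursive composition of covering instances is used by Halperin and Krauthgamer [12] for group Steiner trees, and by Krishnaswamy and Sviridenko [14] for multilevel facility location.
- Our algorithms adapt the tree rounding of Garg, Konjevod and Ravi [9] and the idea of reducing depth by guessing several separators at once [5, 10]. Logarithmic guarantees for submodular maximization on related structures appear in [13].
- Tight trade-offs between time and ratio are known for set cover [6] and directed Steiner trees [11]. They concern growing ratios, and the exponent varies continuously.

Our contribution is to make the algorithms and the lower bounds meet, in the ratio and in the exponent, at every step.

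Section 2 recalls the criteria and the tools from complexity theory. Section 3 relates possibilistic decision trees to covering. Section 4 proves the matching bounds for constant ratios, and Section 5 extends them to ratios that tend to zero.

## 2 Background

### 2.1 Possibilistic Choquet integrals

A possibilistic lottery $L=\langle\lambda_1/u_1,\dots,\lambda_g/u_g\rangle$ assigns degrees $\lambda_i\in[0,1]$, with maximum 1, to utilities $0\le u_1<\dots<u_g$. Write

$$\Pi(L\ge x)=\max_{u_i\ge x}\lambda_i,\qquad N(L\ge x)=1-\max_{u_i<x}\lambda_i,$$

where an empty maximum is 0. With $u_0=0$, the two criteria are

$$Ch_\Pi(L)=\sum_i(u_i-u_{i-1})\,\Pi(L\ge u_i),\qquad Ch_N(L)=\sum_i(u_i-u_{i-1})\,N(L\ge u_i). \tag{2}$$

### 2.2 Satisfiability and projection games

Our exponential lower bounds rest on the hypothesis of Stearns and Hunt [17], in the form stated in [11].

**Satisfiability Hypothesis (SH).** *For no $\varepsilon>0$ can 3-SAT on $m$ clauses be decided deterministically in time $2^{O(m^{1-\varepsilon})}$.*

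SH is weaker than the Exponential Time Hypothesis. In particular, it allows algorithms running in time $2^{o(m)}$.

A *projection game* consists of a bipartite graph $(V,V',E)$ without isolated vertices, alphabets $\Sigma,\Sigma'$ of size at most $A$, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge $e$. Labelings $\sigma:V\to\Sigma$ and $\tau:V'\to\Sigma'$ satisfy $e=(v,w)$ if $\phi_e(\sigma(v))=\tau(w)$. The *value* is the largest fraction of edges that can be satisfied. A reduction from 3-SAT has *soundness* $s$ if it maps satisfiable formulas to games of value 1 and the others to games of value at most $s$.

We use three published results.

**Fact 1** ([2, Theorem 1.2]). *For each fixed $s>0$, there is a polynomial reduction of soundness $s$ with $|E|\le m(\log m)^{O(1)}$ and $A=O(1)$.*

**Fact 2** (the PCP theorem [1] and parallel repetition [16]). *For $0<s<1/2$, possibly depending on $m$, there is a reduction of soundness $s$ with $A=s^{-O(1)}$ and with size and running time $m^{O(\log(1/s))}$.*

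**Fact 3** (expanders [1, Chapter 21]). *There are constants $D_0$ and $\theta<1$ such that, on any number of vertices, one can build in polynomial time a $D_0$-regular multigraph, loops allowed, whose symmetric random walk matrix has norm at most $\theta$ on the functions of mean zero.*

Adding loops lets us assume that $D_0$ is a power of two.

### 2.3 The thresholds

Consider a branching process in which every individual has a Poisson number of children with mean 1. Counting the ancestor as the first generation, $\rho_h$ is the probability that generation $h$ is nonempty. Since $\frac12\le\frac1{1-e^{-p}}-\frac1p\le1$ for $p>0$, the sequence is strictly decreasing and

$$\frac1h\le\rho_h\le\frac2{h+1}. \tag{3}$$

The intervals $(\rho_{h+1},\rho_h]$ therefore partition $(0,1]$.

## 3 Possibilistic decision trees

We use the model of [7]. The root of a tree $\mathcal T$ is a decision node. The children of a decision node are chance nodes, called *actions*. The children of a chance node are decision nodes or leaves. We write $Succ(X)$ for the children of $X$. The edges leaving a chance node carry rational degrees in $[0,1]$ with maximum 1, and each leaf $f$ has a rational utility $u(f)\ge0$.

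The *size* $n$ of the tree is its number of edges. Its *length* $\ell$ is the number of bits of its description, with numerators and denominators in binary. Its *horizon* is the largest number of decision nodes on a path from the root. It is *complete binary* if every inner node has two children and all leaves have the same depth.

A strategy $\delta$ selects one action at each decision node that it reaches, and it reaches all the children of that action. Let $\lambda(f)$ be the minimum of the degrees on the path to the leaf $f$. The reduced lottery of $\delta$ gives each utility the largest $\lambda(f)$ among the reached leaves having that utility. The values $Ch_\Pi(\delta)$ and $Ch_N(\delta)$ are those of this lottery. All our proofs remain valid if $\lambda(f)$ is the product of the degrees instead.

A *covering tree* has the same shape as a decision tree, but each leaf is labeled by a subset of a finite ground set with nonnegative weights. The value of a strategy is the weight of the union of the subsets that it reaches.

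**Proposition 1.** *A possibilistic decision tree can be relabeled in polynomial time as a covering tree, on at most $n^2$ elements, in which each strategy $\delta$ has value $Ch_\Pi(\delta)$.*

*Proof.* Associate the rectangle $[0,u(f)]\times[0,\lambda(f)]$ with each leaf $f$. At abscissa $x$, the union of the rectangles reached by $\delta$ has height $\Pi(L\ge x)$, where $L$ is the reduced lottery. By (2), its area is $Ch_\Pi(\delta)$. The sides of all the rectangles define a grid with at most $n^2$ cells. Take these cells, weighted by area, as the ground set. ∎

Backward induction does not see the overlaps between rectangles in different subtrees. It therefore has no constant guarantee, even at horizon 2.

**Counter Example 1.** The root has one action, which leads with degree 1 to $g$ decision nodes. Node $a\in\{1,\dots,g\}$ offers the sure utility 2, or the lottery $\langle1/0,\ 2^{-a}/2^a\rangle$, whose $Ch_\Pi$ value is 1. Dynamic programming takes the sure utility everywhere and obtains 2. Taking the other lottery everywhere gives $(g+1)/2$. Since $n=6g+1$, the ratio is $O(1/n)$.

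## 4 On the complexity of approximation in possibilistic decision trees

For a criterion $O$ and a ratio $r\in(0,1]$, we study the following problem.

[DT-APX-$O(r)$]
INSTANCE: A possibilistic decision tree $\mathcal T$.
TASK: Find a strategy $\delta$ with $O(\delta)\ge r\cdot\max_{\delta'}O(\delta')$.

Its *exponent* is the infimum of the $\beta>0$ for which a deterministic algorithm solves it in time $2^{O(n^\beta)}\ell^{O(1)}$.

### 4.1 Trees of bounded horizon ($Ch_\Pi$)

**Proposition 2.** *On a covering tree of size $n$ and horizon at most $h$, a deterministic polynomial algorithm achieves the ratio*

$$\max\Big(\rho_h,\ \frac1{1+\log_2n}\Big).$$

*The polynomial does not depend on $h$.*

*Proof.* Let $w_a$ be the weight of element $a$. Maximize $\sum_aw_az_{a,root}$ subject to

$$\begin{aligned}
&y_{root}=1,\qquad 0\le z_{a,X}\le y_X,\\
&y_X=\textstyle\sum_{Y\in Succ(X)}y_Y&&\text{for each decision node }X,\\
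&y_Y=y_X&&\text{for each chance node }X\text{ and }Y\in Succ(X),\\
&z_{a,X}\le\textstyle\sum_{Y\in Succ(X)}z_{a,Y}&&\text{for each inner node }X,\\
&z_{a,X}=0&&\text{for each leaf }X\text{ that does not cover }a.
\end{aligned}$$

Every strategy gives a feasible point of the same value: $y_X$ indicates that $X$ is reached, and $z_{a,X}$ that a reached leaf in the subtree of $X$ covers $a$.

Take an optimal solution of this linear program and delete the nodes with $y_X=0$. Independently at each decision node $X$, select the action $Y$ with probability $y_Y/y_X$.

Fix $a$. Put $x_X=z_{a,X}/y_X\in[0,1]$, and let $P_X$ be the probability that the random strategy, started at $X$, covers $a$. At a leaf, $P_X\ge x_X$. At inner nodes,

$$\begin{aligned}
P_X&=\textstyle\sum_Y\frac{y_Y}{y_X}P_Y,&x_X&\le\textstyle\sum_Y\frac{y_Y}{y_X}x_Y&&\text{(decision nodes)},\\
1-P_X&=\textstyle\prod_Y(1-P_Y),&x_X&\le\textstyle\sum_Yx_Y&&\text{(chance nodes)}.
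\end{aligned}$$

In particular, a bound $P\ge cx$ passes from all the actions of a decision node to the node itself.

We first show that $P\ge\rho_ix$ at every decision node whose subtree has horizon at most $i$. For $i=1$, an action has only leaves as children, so either $P=1$ or $P=x=0$. For horizon at most $i+1$, all the children of an action $X$ satisfy $P_Y\ge\rho_ix_Y$. Hence

$$P_X\ge1-e^{-\rho_ix_X}\ge(1-e^{-\rho_i})\,x_X=\rho_{i+1}x_X,$$

where the second inequality uses concavity on $[0,1]$.

We next show that $P_X\ge c_Xx_X$ at every node, where $c_X=1/(1+\log_2|X|)$ and $|X|$ is the number of leaves in the subtree of $X$. Only a chance node with at least two children needs an argument. Put $c=c_X\le1/2$. A largest child has $c_Y\ge c$. Every other child has $|Y|\le|X|/2$, and so $c_Y\ge c/(1-c)$. Write $x_X=x'+x''$ with $x',x''\ge0$, where $x'$ is at most the $x$-value of the largest child and $x''$ is at most the sum of the others. Then

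$$1-P_X\le(1-cx')\,e^{-cx''/(1-c)}\le\frac{1-cx'}{1+cx''/(1-cx_X)}=1-cx_X.$$

Summing over $a$ at the root gives the announced ratio in expectation. The recurrences above compute this expectation exactly in polynomial time, including when some decisions are fixed. We can therefore fix the decisions one at a time without decreasing it. ∎

### 4.2 Trees of arbitrary horizon ($Ch_\Pi$)

The horizon can be shortened by grouping many decisions into one. Let $k\le n$ be the smaller of two numbers: the number of distinct utilities, and the largest number of leaves reached by a strategy. Both are computable in polynomial time.

**Proposition 3.** *For every $h\ge1$, DT-APX-$Ch_\Pi(\rho_h)$ can be solved deterministically, on trees of any horizon, in time $n^{O(hk^{1/h})}\ell^{O(1)}$.*

*Proof.* View $\mathcal T$ as a covering tree, and put $B=\lceil k^{1/h}\rceil$.

An *opening* from a decision node $X$ selects actions on a set $H$ of decision nodes in the subtree of $X$, subject to two conditions:

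- every node of $H$ is reached from $X$ through selected actions;
- at most $B$ nodes of $H$ are *lowest*, that is, have no proper descendant in $H$.

An opening is determined by the actions at its lowest nodes. There are thus at most $(n+1)^B$ openings, and they can be listed by trying all sets of at most $B$ actions. The *frontier* of an opening consists of the leaves that it reaches and the decision nodes outside $H$ that it reaches. For $H=\emptyset$, the frontier is $\{X\}$.

Let $\mathcal T_0(X)$ be a leaf that covers nothing. For $i\ge1$, let $\mathcal T_i(X)$ be a decision node with one action for each opening from $X$. The children of this action are a copy of each frontier leaf, and a copy of $\mathcal T_{i-1}(Y)$ for each frontier decision node $Y$. By induction, $\mathcal T_i(X)$ has horizon at most $i$ and at most $(n+1)^{i(B+2)}$ nodes.

The subtrees rooted on a frontier are disjoint. The openings selected by a strategy of $\mathcal T_i(X)$ therefore form a consistent partial strategy from $X$. Any completion of it has at least the same value.

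Conversely, we claim that if a strategy $\delta$ from $X$ reaches a set $F$ of at most $B^i$ leaves, with $i\ge1$, then some strategy of $\mathcal T_i(X)$ reaches a copy of every leaf of $F$.

Let $H$ be the set of decision nodes in the subtree of $X$ that have at least $B^{i-1}$ members of $F$ below them. These nodes are reached by $\delta$, and their decision ancestors up to $X$ also lie in $H$. The lowest ones have disjoint subtrees, so there are at most $B$ of them. The restriction of $\delta$ to $H$ is therefore an opening. Each of its frontier decision nodes has fewer than $B^{i-1}$ members of $F$ below it. If $i=1$, all of $F$ lies on the frontier. If $i>1$, apply induction at each frontier decision node. This proves the claim.

Now take an optimal strategy. For each utility that it reaches, keep one reached leaf of largest possibility. These leaves number at most $k\le B^h$ and cover the same area. Thus $\mathcal T_h(root)$ has the same optimum as $\mathcal T$. Apply Proposition 2 to it. ∎

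### 4.3 Hard trees ($Ch_\Pi$)

To match Proposition 3, we compose a covering instance with itself $h$ times. Two properties are needed. The instance must have near-linear size, since that size will be raised to the power $h$. Its soundness must also control several solutions at once, because an element covered several times at one stage has several chances at the next.

The following statement provides both. It combines Feige's partition gadget [8], analyzed in the Poisson regime as in [3], with degree reduction by expanders in the spirit of [15]. We use the convention $0^0=1$.

**Proposition 4.** *Let $t\ge4$ be an integer and $s=1/(32t^{11})$. From a projection game one can build, in time $|E|^{O(1)}2^{(At)^{O(1)}}$, a set $\Gamma$ and subsets $S_{v,\alpha}\subseteq\Gamma$, for $v\in V$ and $\alpha\in\Sigma$, such that*

$$W:=|\Gamma|+\sum_{v,\alpha}(1+|S_{v,\alpha}|)\le|E|\,(At)^{O(1)}$$

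*and the following hold.*

*(i) If the game has value 1, some $\sigma:V\to\Sigma$ satisfies $\bigcup_vS_{v,\sigma(v)}=\Gamma$.*

*(ii) Suppose that the game has value at most $s$. For any $j\ge0$ labelings $\sigma_1,\dots,\sigma_j$ of $V$, let $Z(a)$ be the number of pairs $(g,v)$ with $a\in S_{v,\sigma_g(v)}$. Then, for every $p\in[1/t,1]$,*

$$\frac1{|\Gamma|}\sum_{a\in\Gamma}(1-p)^{Z(a)}\ \ge\ e^{-jp}-\frac1t. \tag{4}$$

*Proof.* Put $q=2t^3$. For a labeling $\sigma$ and an edge $e=(v,w)$, write $\sigma[e]=\phi_e(\sigma(v))$.

*Step 1: tuples of edges.* For $w\in V'$, let $E_w$ be the set of edges at $w$. Take a power of the graph of Fact 3 on the vertex set $E_w$. This gives a $D$-regular multigraph whose walk matrix $Q$ has norm at most $s$ on the functions of mean zero. We choose the same $D$ for all $w$, a power of two with $q\le D\le t^{O(1)}$.

Index the neighbors of each $e\in E_w$ by the field $\mathbb F_D$, and fix distinct $c_1,\dots,c_q\in\mathbb F_D$. Each triple $(e,\gamma,\gamma')\in E\times\mathbb F_D^2$ defines a *tuple* $(e_1,\dots,e_q)$, where $e_i$ is the neighbor of $e$ with index $\gamma+\gamma'c_i$. There are $|E|D^2$ tuples, counted with multiplicity. In a random tuple, given $e$, any two positions hold independent uniform neighbors of $e$.

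Suppose that the game has value at most $s$. Fix labelings $\sigma,\sigma'$ and positions $i\ne i'$, and condition on $e\in E_w$. Let $f_b$ and $f'_b$ be the indicators on $E_w$ of $\sigma[\cdot]=b$ and $\sigma'[\cdot]=b$, with means $p_b$ and $p'_b$. Using the inner product of the uniform distribution on $E_w$, the probability that $\sigma[e_i]=\sigma'[e_{i'}]$ is

$$\sum_b\langle Qf_b,Qf'_b\rangle\le\sum_b\Big(p_bp'_b+s^2\sqrt{p_bp'_b}\Big)\le\max_bp_b+s^2.$$

Average over $w$ with weights $|E_w|/|E|$. The average of $\max_bp_b$ is the fraction of edges satisfied by $\sigma$ and the best labeling of $V'$, so it is at most $s$. Hence

$$\Pr\big(\sigma[e_i]=\sigma'[e_{i'}]\big)\le2s. \tag{5}$$

*Step 2: maps.* A *box* is a set of maps $\xi:\Sigma'\to\{1,\dots,q\}$ defined by conditions $\xi(b)\in I_b$, one for each $b\in\Sigma'$. There are at most $2^{qA}$ boxes. By Hoeffding's inequality and a union bound, some multiset $\Xi$ of $O(qAt^2)$ maps gives every box a frequency within $1/(2t)$ of its uniform probability. Exhaustive search finds one in time $2^{(At)^{O(1)}}$.

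For functions $\psi_b$ with values in $[0,1]$, the product $\prod_b\psi_b(\xi(b))$ is an average of indicators of boxes: take $I_b=\{i:\psi_b(i)\ge\theta_b\}$, with independent uniform $\theta_b\in[0,1]$. Its mean over $\Xi$ is thus also within $1/(2t)$ of its uniform mean.

*Step 3: the sets.* Let $\Gamma$ consist of the pairs formed by a tuple $(e_1,\dots,e_q)$ and a map $\xi\in\Xi$, with copies treated as distinct. Put such a pair in $S_{v,\alpha}$ when, for some $i$, the edge $e_i$ is incident to $v$ and $\xi(\phi_{e_i}(\alpha))=i$. Each element lies in at most $qA$ sets, which gives the bound on $W$.

*Proof of (i).* Let $\sigma,\tau$ satisfy all the edges. The edges of a tuple share an endpoint $w$, so $\sigma[e_i]=\tau(w)$ for all $i$. The pair formed by this tuple and $\xi$ is covered through the position $i=\xi(\tau(w))$.

*Proof of (ii).* If $j\ge t^2$, then $e^{-jp}\le e^{-t}\le1/t$ and (4) is trivial. Assume $j<t^2$.

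Call a tuple *good* if $\sigma_g[e_i]\ne\sigma_{g'}[e_{i'}]$ for all $g,g'$ and all $i\ne i'$. By (5), the fraction of tuples that are not good is at most $2s(jq)^2\le1/(4t)$.

Fix a good tuple. Each label $b$ that occurs among the $\sigma_g[e_i]$ does so at a single position $i(b)$. Let $\mu_b$ be its number of occurrences, so that $\sum_b\mu_b=jq$. The element formed by this tuple and $\xi$ satisfies

$$Z\le\sum_b\mu_b\,\mathbf 1[\xi(b)=i(b)].$$

Consequently $(1-p)^Z\ge\prod_bY_b^{\mu_b}$, where $Y_b=1-p\,\mathbf 1[\xi(b)=i(b)]$. For a uniform map $\xi$, the $Y_b$ are independent with mean $1-p/q$. Jensen's inequality gives

$$\mathbb E\prod_bY_b^{\mu_b}\ge(1-p/q)^{jq}\ge e^{-jp}-\frac j{2q}\ge e^{-jp}-\frac1{4t}.$$

The middle inequality follows from $0\le e^{-p/q}-(1-p/q)\le1/(2q^2)$.

Replacing uniform maps by $\Xi$ loses at most $1/(2t)$. Discarding the tuples that are not good loses at most $1/(4t)$. This proves (4). ∎

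The term $e^{-jp}$ in (4) is the generating function, evaluated at $1-p$, of a Poisson variable with mean $j$. This is how the branching process of Section 2.3 enters the composition.

**Proposition 5.** *In the setting of Proposition 4, let $1\le h\le t$ and $M=|\Gamma|^h$. From the sets one can build, in time polynomial in $t$ and $W^h$, a possibilistic decision tree of horizon $h+1$ and size at most $(2h+3)W^h$, whose numbers have $O(M\log t)$ bits, such that:*

*(i) if the game has value 1, some strategy has $Ch_\Pi\ge(1-1/t)M$;*

*(ii) if the game has value at most $s$, every strategy has $Ch_\Pi\le(\rho_{h+1}+h/t)M$.*

*Proof.* Number the points of $\Gamma^h$ from 1 to $M$. The tree has a chance node $C_\omega$ for each sequence $\omega$ of at most $h$ pairs $(v,\alpha)$.

- The root has the single action $C_\emptyset$.
- If $|\omega|<h$, then $C_\omega$ leads with degree 1 to one decision node for each $v\in V$. The actions of this node are the $C_{\omega,(v,\alpha)}$, for $\alpha\in\Sigma$.
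- If $\omega=((v_1,\alpha_1),\dots,(v_h,\alpha_h))$, then $C_\omega$ has a leaf of degree 1 and utility 0. For each point of $S_{v_1,\alpha_1}\times\dots\times S_{v_h,\alpha_h}$, with number $a$, it also has a leaf of degree $t^{-a}$ and utility $t^a$.

There are at most $(h+1)W^h$ chance nodes, no more decision nodes than chance nodes, and at most $W^h$ leaves.

Suppose that a strategy reaches leaves for exactly the points $a_1<\dots<a_c$. If $c=0$, its value is 0. Otherwise (2) gives

$$Ch_\Pi=1+\sum_{i=2}^c\big(1-t^{a_{i-1}-a_i}\big)\in\big[(1-1/t)\,c,\ c\big]. \tag{6}$$

It is thus enough to count the points covered.

Define an *$i$-plan* recursively. The unique 0-plan covers the single point of $\Gamma^0$. An $i$-plan consists of a labeling $\sigma$ and an $(i-1)$-plan $R_v$ for each $v\in V$. It covers

$$\bigcup_v\,S_{v,\sigma(v)}\times\mathrm{cov}(R_v)\ \subseteq\ \Gamma^i,$$

where $\mathrm{cov}(R_v)$ is the set covered by $R_v$. The strategies of the tree are exactly the $h$-plans.

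For (i), use the labeling of Proposition 4(i) everywhere. This covers $\Gamma^h$.

For (ii), we show by induction on $i\le h$ that any $j\ge0$ $i$-plans together leave uncovered a fraction of $\Gamma^i$ at least

$$(1-\rho_{i+1})^j-i/t. \tag{7}$$

For $i=0$, the uncovered fraction is $0^j$, as required. For $i\ge1$, let $\sigma_1,\dots,\sigma_j$ be the top labelings of the plans. The covered part of the fibre $\{a\}\times\Gamma^{i-1}$ is the union of the sets covered by $Z(a)$ plans of level $i-1$. We have $\rho_i\ge1/t$ by (3). The induction hypothesis and (4), with $p=\rho_i$, show that the uncovered fraction is at least

$$\frac1{|\Gamma|}\sum_a(1-\rho_i)^{Z(a)}-\frac{i-1}t\ \ge\ e^{-j\rho_i}-\frac it\ =\ (1-\rho_{i+1})^j-\frac it.$$

Taking $i=h$ and $j=1$ in (7), and applying (6), proves (ii). ∎

The large branching factors can be removed.

**Proposition 6.** *For fixed $h$, the tree of Proposition 5, of size $n$, can be transformed in polynomial time into a complete binary tree of size $O(n^2)$ with the same optimal $Ch_\Pi$ value.*

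*Proof.* Call a complete binary tree of horizon $d$ a *$d$-block*. Let $\mathbf 0_d$ be the $d$-block with all degrees 1 and all utilities 0. From two $d$-blocks $R,R'$ we form two $(d+1)$-blocks:

- $R\wedge R'$ has two identical actions $\langle1/R,1/R'\rangle$;
- $R\vee R'$ has the actions $\langle1/R,1/\mathbf 0_d\rangle$ and $\langle1/R',1/\mathbf 0_d\rangle$.

Replace each leaf of degree $\lambda$ and utility $u$ by the 1-block whose two actions are $\langle\lambda/u,1/0\rangle$. All other degrees in the original tree are 1.

Now work upwards. Suppose that the children of a node have been replaced by blocks of horizons $d_1,\dots,d_g$, and put $d=\lceil\log_2\sum_i2^{d_i}\rceil$. By Kraft's inequality, these blocks can be placed at leaves of a binary tree, the $i$-th at depth $d-d_i$. Fill the unused branches with zero blocks. Combine the blocks by $\wedge$ if the original node is a chance node, and by $\vee$ if it is a decision node. The result is a $d$-block with $2^d\le2\sum_i2^{d_i}$.

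The original tree has height $2h+2$, so the final block has $2^d\le2^{2h+3}n$. Its size is less than $2\cdot4^d=O(n^2)$.

By induction, each set of points covered by an old strategy is covered by a new one. Each set covered by a new strategy is contained in a set covered by an old one. The area in Proposition 1 is monotone in this set, so the optimum is unchanged. ∎

### 4.4 The staircase ($Ch_\Pi$)

The upper and lower bounds now meet.

**Theorem 1.** *Let $h\ge1$ be fixed.*

*(a) On trees of horizon at most $h$, DT-APX-$Ch_\Pi(r)$ is solvable in polynomial time for $r\le\rho_h$, and NP-hard for every constant $r\in(\rho_h,1]$.*

*(b) Assume SH and let $\rho_{h+1}<r\le\rho_h$. The exponent of DT-APX-$Ch_\Pi(r)$ is exactly $1/h$. The lower bound holds already at horizon $h+1$.*

*(c) Under the assumptions of (b), the exponent on complete binary trees is exactly $1/(2h)$.*

*Proof.* The algorithm for (a) is given by Propositions 1 and 2, and those for (b) and (c) by Proposition 3. For (c), a strategy of a complete binary tree of horizon $d$ reaches $2^d$ of the $4^d$ leaves, so $k\le\sqrt n$.

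For the lower bounds, let $r>\rho_{h+1}$. Choose a constant $t\ge\max(4,h)$ and a rational $\kappa$ with

$$\rho_{h+1}+h/t<\kappa<r\,(1-1/t).$$

Apply Fact 1 and Propositions 4 and 5 to a formula with $m$ clauses. In polynomial time we obtain a tree of horizon $h+1$ with

$$n\le m^{h+o(1)},\qquad\ell\le m^{2h+o(1)}. \tag{8}$$

An $r$-approximate strategy has value greater than $\kappa M$ if and only if the formula is satisfiable, and this value is computable in polynomial time. This proves the hardness in (a) at every horizon $h+1\ge2$. At horizon 1 there is nothing to prove.

By (8), an algorithm running in time $2^{O(n^\beta)}\ell^{O(1)}$ decides 3-SAT in time $2^{m^{h\beta+o(1)}}$. SH forces $\beta\ge1/h$. After Proposition 6 the size is at most $m^{2h+o(1)}$, and SH forces $\beta\ge1/(2h)$. ∎

A complete binary tree has $2^{O(\sqrt n)}$ strategies; this is the square-root count mentioned in [7]. By (c), under SH, exhaustive enumeration has the optimal exponent on these trees for every ratio above $1-1/e$.

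The hard trees contain long numbers. One may therefore prefer to measure time by the length $\ell$ rather than by the size $n$. The jumps remain in the same places.

**Corollary 1.** *Let $\rho_{h+1}<r<\rho_h$ be fixed. DT-APX-$Ch_\Pi(r)$ is solvable in time $2^{O(\ell^{1/(2h)}\log\ell)}$. Under SH, it is not solvable in time $2^{O(\ell^\beta)}$ for any $\beta<1/(2h)$.*

*Proof.* The lower bound follows from (8).

For the upper bound, choose an integer $b$ with $(1-2^{-b})\rho_h\ge r$. Round each utility in an interval $[2^j,2^{j+1})$ down to a multiple of $2^{j-b}$. The integral is monotone and homogeneous in the utilities, so each strategy keeps between $1-2^{-b}$ times its value and its whole value.

A rational in $[2^j,2^{j+1})$ takes at least $|j|$ bits. Hence only $O(\sqrt\ell)$ values of $j$ occur, and the rounded tree has $k=O(\sqrt\ell)$. Apply Proposition 3. ∎

The same rounding, with $h=1$, achieves any fixed $r<1$ in quasi-polynomial time when each utility has polylogarithmically many bits. For $r<1$, lower bounds as strong as those of Theorem 1(b) therefore require long numbers.

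### 4.5 The necessity-based integral ($Ch_N$)

Both integrals are NP-hard to optimize exactly, but they differ under approximation. For $Ch_N$, accepting a smaller constant ratio does not lower the exponent.

**Proposition 7.** *For every fixed $r\in(0,1]$, DT-APX-$Ch_N(r)$ is NP-hard and, under SH, has exponent 1. Both lower bounds hold at horizon 2.*

*Proof.* Enumeration takes time $2^{O(n)}\ell^{O(1)}$.

For the lower bounds, apply Fact 1 with $s<r/2$, and fix an integer $K\ge A/s$. An *item* is a pair $(e,\alpha)\in E\times\Sigma$. Number the items from 1 to $M\le A|E|$. For $e=(v,w)$, the item $(e,\alpha)$ is *contradicted* by any label of $v$ other than $\alpha$, and by any label of $w$ other than $\phi_e(\alpha)$. Under a labeling of all the vertices, the number $y$ of uncontradicted items equals the number of satisfied edges.

Put $u_a=K^a-1$ for $0\le a\le M$. The root has one action, whose children are:

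- for each item $a$, a leaf of utility $u_{a-1}$ and degree $1-K^{-a}$;
- for each vertex of the game, a decision node reached with degree 1, with one action per label.

Each of these latter actions has a leaf of utility $u_M$ and degree 1. For each item $a$ that its label contradicts, it also has a leaf of utility $u_{a-1}$ and degree $1-K^{-a-1}$. The size of the tree is $O(A^2|E|)\le m^{1+o(1)}$.

For the reduced lottery $L$ of a strategy, $N(L\ge u_a)$ equals $K^{-a-1}$ if item $a$ is contradicted, and $K^{-a}$ otherwise. Indeed, the leaves of earlier items have degree at most $1-K^{-a}$. Therefore

$$Ch_N(L)=\Big(1-\frac1K\Big)\Big(y+\frac{M-y}K\Big).$$

If the formula is satisfiable, the second factor is at least $|E|$ for some strategy. Otherwise it is at most $2s|E|<r|E|$ for every strategy. An $r$-approximation thus decides the formula, and both lower bounds follow. ∎

## 5 Extension to vanishing ratios

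By Theorem 1(a) and (3), no polynomial algorithm guarantees a constant ratio for $Ch_\Pi$ on all trees unless P = NP. Letting $h$ grow locates the achievable ratio up to a factor $(\log n)^\varepsilon$. The lower bound below is a counterpart, for decision trees and with a deterministic reduction, of the polylogarithmic hardness in [12].

**Proposition 8.** *For $Ch_\Pi$, the ratio $1/(1+\log_2n)$ is achievable in polynomial time, and a ratio $\Omega(\log\log n/\log n)$ in quasi-polynomial time. For fixed $\varepsilon\in(0,1)$, no deterministic quasi-polynomial algorithm achieves $(\log_2 n)^{-1+\varepsilon}$ unless every problem in NP has a deterministic quasi-polynomial algorithm.*

*Proof.* The first ratio is given by Propositions 1 and 2. The second follows from (3) and Proposition 3 with $h=\lceil\log n/\log\log n\rceil$.

For the lower bound, put $C=\lceil1/\varepsilon\rceil$, $h=\lceil\log_2m\rceil^C$ and $t=h^2$. Apply Fact 2 with $s=1/(32t^{11})$, and then Propositions 4 and 5. We have $A=h^{O(1)}$ and $W=m^{O(\log h)}$. The construction takes quasi-polynomial time in $m$, and

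$$\log_2n=O(h\log h\log m)\le h^{1+\varepsilon+o(1)}.$$

For large $m$, the optimum is at least $3M/4$ if the formula is satisfiable. Otherwise it is at most $3M/h$, by (3). Any ratio above $4/h$ separates these cases, and for large $m$,

$$(\log_2n)^{-1+\varepsilon}\ge h^{-1+\varepsilon^2-o(1)}>4/h.$$

A quasi-polynomial algorithm with this ratio would decide 3-SAT in quasi-polynomial time. ∎

## 6 Conclusion

We have determined how far approximation can relax the NP-hardness results of [7]. For $Ch_\Pi$, each additional stage of decision replaces the best polynomial ratio $\rho$ by $1-e^{-\rho}$, unless P = NP. In time $2^{n^{1/h+o(1)}}\ell^{O(1)}$, an arbitrary tree can be handled as well as a tree of horizon $h$, and under SH no smaller exponent suffices. For $Ch_N$, under SH, every constant ratio has the exponent of exhaustive search. Table 1 collects these results.

Table 1: Complexity of DT-APX. The exponents are optimal under SH, and the horizons unless P = NP. Endpoints are rounded.

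| Ratio $r$ | $(0.632,\,1]$ | $(0.469,\,0.632]$ | $(0.374,\,0.469]$ | $(\rho_{h+1},\rho_h]$ |
|---|---|---|---|---|
| $Ch_\Pi$: largest polynomial horizon | 1 | 2 | 3 | $h$ |
| $Ch_\Pi$: exponent, all trees | 1 | 1/2 | 1/3 | $1/h$ |
| $Ch_\Pi$: exponent, complete binary trees | 1/2 | 1/4 | 1/6 | $1/(2h)$ |
| $Ch_N$: exponent, all trees | 1 | 1 | 1 | 1 |

The proofs for $Ch_\Pi$ pass through covering trees, so Theorem 1 also holds for maximum coverage over such trees. Two questions remain. The first is whether the ratio $\Omega(\log\log n/\log n)$ can be reached in polynomial time. The second is what replaces the staircase for compact representations, such as possibilistic influence diagrams, in which different histories share their subproblems.

## References

[1] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[2] M. Bafna, D. Minzer and N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762, 2024.

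[3] S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

[4] N. Ben Amor, H. Fargier and W. Guezguez. Possibilistic sequential decision making. *International Journal of Approximate Reasoning*, 55, 2014.

[5] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

[6] M. Cygan, M. M. Halldórsson and G. Kortsarz. Tight bounds on subexponential time approximation of set cover and related problems. arXiv:2008.05374, 2020.

[7] H. Fargier, N. Ben Amor and W. Guezguez. On the complexity of decision making in possibilistic decision trees. In *UAI*, 2011. arXiv:1202.3718.

[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

[9] N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37, 2000.

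[10] F. Grandoni, B. Laekhanukit and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In *STOC*, 2019.

[11] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[12] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[13] M. Ishihata, T. Maehara and T. Rigaux. Algorithmic meta-theorems for monotone submodular maximization. arXiv:1807.04575, 2018.

[14] R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. In *SODA*, 2012.

[15] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57, 2010.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

[17] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.
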